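# A SHORT PROOF OF THE CONSISTENCY OF THE SYMMETRIZED LAPLACIAN INVERSE MATRIX (SLIM) METHOD IN SPARSE NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jing, Li, Ying and Yu (2022) showed that, in a sparse stochastic block model, spectral clustering of the regularized SLIM has misclassification rate $O(\log d/(\delta^2d))$, where $d$ is the degree parameter and $\delta$ is the population eigen gap. We prove this theorem from first principles, and without the factor $\log d$. The main difficulty is the concentration of the adjacency matrix after high-degree nodes are trimmed. We obtain it from Chernoff's bound and a single sum over dyadic scales. The argument needs no division into light and heavy pairs, no discrepancy property, and no factorization theorem. Two short deterministic lemmas complete the proof.

*Key words and phrases:* Community, Concentration, Sparse network, Spectral method, Stochastic block model.

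## 1. Introduction

Spectral methods for community detection are easiest to analyze in dense networks, where the adjacency matrix $A$ is close to its mean $P$ in the spectral norm. When the expected degree is small compared with $\log n$, a few nodes of unusually high degree destroy this approximation. A common remedy is to trim these nodes. If the edge probabilities are at most $d/n$, the trimmed matrix $\tilde A$ satisfies, with high probability,

$$\|\tilde A-P\|=O(\sqrt d). \tag{1.1}$$

Jing et al. (2022) proposed clustering the eigenvectors of the symmetrized Laplacian inverse matrix (SLIM). Their main result, Theorem 1, bounds the error of the trimmed and regularized method under the stochastic block model (SBM). Qing and Wang (2020) extended the method to mixed memberships, assuming degrees of at least logarithmic order. As we show below, the theorem of Jing et al. (2022) follows from (1.1) by a little linear algebra. A simple proof of the theorem therefore requires a simple proof of (1.1).

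There are two standard routes to (1.1). Feige and Ofek (2005) used the Kahn–Szemerédi method (Friedman, Kahn and Szemerédi (1989)), which entered the analysis of block models through Lei and Rinaldo (2015), Chin, Rao and Vu (2015), and Gao et al. (2017). It treats the light pairs of coordinates by a net argument. For the heavy pairs, it proves a discrepancy property of the graph, and then divides a double dyadic sum into cases; Hoffman, Kahle and Paquette (2012), for example, use six. Le, Levina and Vershynin (2017) instead combined Grothendieck–Pietsch factorization with an iterated decomposition of the graph. Their method covers more general regularizations, and gives the optimal rate for the regularized Laplacian.

More recently, Zhou and Zhu (2026) bounded the heavy terms jointly, for tensors of any fixed order. Their bound for the untrimmed array grows with $n$ when $d$ is fixed, and they reach the rate $\sqrt d$ with a different estimator. Other recent developments of the Kahn–Szemerédi method include Lucca and Pesenti (2026) and Tikhomirov (2026).

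In this paper, we give a complete proof of the SLIM theorem, including (1.1). It is short for three reasons:

- We group pairs of coordinates by the size of the smaller coordinate only, and apply Chernoff's bound to each whole group. This one estimate replaces the light-pair bound, the discrepancy property, and the case analysis.
- The passage from $\tilde A$ to the SLIM is deterministic. No concentration theorem for the Laplacian is needed.
- The k-means step reduces to comparing two projection matrices. It needs neither balanced communities nor a small-error hypothesis.

The estimate (1.1) is known, and our contribution to it is the proof. Several ingredients are borrowed. The lattice net, and the use of the degree bound on very unequal coordinates, come from the Kahn–Szemerédi method. Pairing a block of coordinates with all larger ones, at the cost of a union bound over sparse vectors, is a device from the study of sample covariance matrices (Bourgain (1999); Adamczak et al. (2010)). The overall scheme is that of Lei and Rinaldo (2015). Our clustering lemma combines the residual argument of Davis and Kahan (1970) with the comparison of partitions through projections due to Meilă (2006, 2012). The original proof of Jing et al. (2022) is in a supplement that we did not consult, and we use none of its lemmas.

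Section 2 explains the idea and specifies the algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material, which is included below.

## 2. Methodology

### 2.1. Motivation

To prove (1.1), we must bound $x^T(A-P)x$ by a multiple of $n\sqrt d$, for integer vectors $x$ of length $O(\sqrt n)$ supported on the retained nodes. Pairs whose coordinates differ in size by a factor exceeding $\sqrt d$ are controlled by the degrees.

Among the other pairs, consider those whose smaller coordinate has size about $t$. Their contribution depends only on the $s$ coordinates of size at least $t$. A union bound over these coordinates costs about $s\log(en/s)$, which is essentially $s\log t$. Each product $|x_ix_j|$ is $O(t^2\sqrt d)$, so we can afford a Chernoff parameter of order $\log t/(t^2\sqrt d)$. The two logarithms cancel, leaving $t^2s\sqrt d$. Summing over dyadic $t$ gives a multiple of $\|x\|^2\sqrt d$. Section S1 makes this precise.

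### 2.2. Algorithm for community detection using the SLIM

The inputs are $A$, the number of communities $K$, a constant $\alpha\in(0,1)$, a regularization parameter $\tau$, and a degree cutoff $\Delta$.

1. Let $\hat d_i=\sum_jA_{ij}$ and $V=\{i:\hat d_i\le\Delta\}$. Form $\tilde A$ by setting the rows and columns of $A$ outside $V$ to zero.
2. Let $A_\tau=\tilde A+(\tau/n)\mathbf 1\mathbf 1^T$ and $\hat D_\tau=\mathrm{diag}(A_\tau\mathbf 1)$.
3. Let $\hat W_\tau=(I-\alpha\hat D_\tau^{-1}A_\tau)^{-1}$ and $\hat M_\tau=(\hat W_\tau+\hat W_\tau^T)/2$.
4. Let the columns of $X\in\mathbb R^{n\times K}$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $\hat M_\tau$.
5. Minimize the k-means objective over partitions of the rows of $X$ into at most $K$ classes. Return the membership matrix $\hat\Theta_\tau$.

Step 1 is the elimination of high-degree nodes that Jing et al. (2022, Section 3.2.1) impose for their theorem. One may also delete these nodes outright; see Remark 2.

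## 3. Main Results

### 3.1. Model assumptions and notation

Let $\Theta$ be the $n\times K$ membership matrix, where $n>2K$, and let $n_{\max}$ be the size of the largest community. Put $P=\Theta B\Theta^T$, where $B\in[0,1]^{K\times K}$ is symmetric. The matrix $A$ is symmetric, and its entries $A_{ij}$, for $i<j$, are independent Bernoulli$(P_{ij})$ variables. Its diagonal entries may be any values in $\{0,1\}$. Set

$$d=np_{\max}+1,\qquad p_{\max}=\max_{i,j}P_{ij}.$$

The population matrices are

$$P_\tau=P+\frac\tau n\mathbf 1\mathbf 1^T,\quad D_\tau=\mathrm{diag}(P_\tau\mathbf 1),\quad W_\tau=(I-\alpha D_\tau^{-1}P_\tau)^{-1},\quad M_\tau=\frac{W_\tau+W_\tau^T}2.$$

Write $\lambda_k(\cdot)$ for the $k$th-largest eigenvalue, $\gamma_{\tau,k}=\lambda_k(M_\tau)$, and $\delta=\gamma_{\tau,K}-\gamma_{\tau,K+1}$. The loss is

$$L(\hat\Theta,\Theta)=n^{-1}\min_Q\|\hat\Theta Q-\Theta\|_0,$$

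where $Q$ ranges over the permutation matrices and $\|\cdot\|_0$ counts nonzero entries. Each misclassified node contributes $2/n$, so $L\le2$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.2. Main result

**Theorem 1.** *Fix $\alpha\in(0,1)$, $0<C_1\le C_2$, $C_3\ge3$, and $r>0$. Suppose that $\tau\in[C_1d,C_2d]$, $\Delta\in[3d,C_3d]$, and $\delta>0$. There is a constant $C$, depending only on $\alpha,C_1,C_2,C_3$, and $r$, such that, with probability at least $1-n^{-r}$,*

$$L(\hat\Theta_\tau,\Theta)\le C\,\frac{Kn_{\max}}n\cdot\frac1{\delta^2d}, \tag{3.1}$$

*and also*

$$L(\hat\Theta_\tau,\Theta)\le CK\,\frac{\log d}{(\gamma_{\tau,K}-\gamma_{\tau,K+1})^2\,d}. \tag{3.2}$$

Inequality (3.2) is Theorem 1 of Jing et al. (2022), where $K$ is treated as a constant. We do not need their assumptions that $C_1$ is large and that $\log d/(\delta^2d)$ is small. Inequality (3.1) removes the logarithm, and its prefactor stays bounded as $K$ grows if the communities have comparable sizes. The planted partition model gives a concrete example.

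**Condition 1.** *There are $K\ge2$ communities of equal size. The edge probability is $a/n$ within communities and $b/n$ between them, with $a>b>0$.*

**Corollary 1.** *Under Condition 1 and the assumptions of Theorem 1, with probability at least $1-n^{-r}$,*

$$L(\hat\Theta_\tau,\Theta)\le C\,\frac{K^2(a+1)}{(a-b)^2}.$$

**Remark 1.** The event in Theorem 1 does not depend on $\tau$ or $\Delta$, so both may be chosen from the data within the stated ranges. Jing et al. (2022) take the cutoff to be a large multiple of $d$. They call $d$ the expected average degree when introducing the cutoff, and define it as $np_{\max}+1$ in the theorem. We follow the theorem. The two quantities are comparable when all community sizes are proportional to $n$ and $np_{\max}\ge1$, so either choice is then covered.

**Remark 2.** Theorem 1 remains true if the nodes outside $V$ are deleted, steps 2–5 are run on the remaining network, and the deleted nodes are labeled arbitrarily.

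**Remark 3.** Theorem 1 also remains true if the diagonal of $\hat M_\tau$ is set to zero before step 4. Jing et al. (2022) use this step in practice, but leave it out of their analysis.

Theorem 1 is proved in Sections S1–S4. Corollary 1 and Remarks 2 and 3 are proved in Section S5.

## 4. Conclusion and Discussion

We have derived the consistency of the regularized SLIM from Chernoff's bound and elementary matrix algebra, with an improved rate. The concentration argument uses only the independence of the edges and the bound $P_{ij}\le d/n$. It can therefore replace the Feige–Ofek argument in other analyses of spectral clustering.

Trimming and regularization keep all degrees of $A_\tau$ within a constant factor of $d$, and our bound on the inverse matrix depends on this. We make no claim about the SLIM in sparse networks when either step is omitted.

## Supplementary Material

We may assume that $r\ge1$. The notation $u\lesssim v$ means $u\le Cv$, where $C$ depends only on $\alpha,C_1,C_2,C_3$, and $r$.

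### S1. Concentration of the trimmed adjacency matrix

**Lemma 1.** *With probability at least $1-n^{-r}$, we have $|V^c|\lesssim n/d$ and $\|\tilde A-P\|\lesssim\sqrt d$.*

*Proof.* We use throughout that, for $i<j$ and real $v$,

$$\mathbb E\,e^{vA_{ij}}\le\exp\{P_{ij}(e^v-1)\}. \tag{S.1}$$

*Step 1: Few nodes are trimmed.* For a fixed set $S$, each edge variable has coefficient $0$, $1/2$, or $1$ in $\frac12\sum_{i\in S}\hat d_i$. Because $e^v-1\le2v$ on $[0,1]$,

$$\mathbb E\exp\Big(\frac12\sum_{i\in S}\hat d_i\Big)\le\exp\Big(np_{\max}|S|+\frac{|S|}2\Big)\le e^{d|S|}.$$

By Markov's inequality, $\sum_{i\in S}\hat d_i\le2d|S|+2(r+1)n$ for all $S$, except with probability at most $2^ne^{-(r+1)n}\le n^{-r}/2$. Taking $S=V^c$ and using $\Delta\ge3d$ gives $|V^c|\le2(r+1)n/d$.

Let $Y=A-P$. Define $\tilde Y$ and $\tilde P$ by zeroing the rows and columns outside $V$. Then $\tilde A-P=\tilde Y+(\tilde P-P)$, and

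$$\|\tilde P-P\|_F^2\le2n|V^c|(d/n)^2\lesssim d.$$

It remains to show that $\|\tilde Y\|\lesssim\sqrt d$.

*Step 2: Reduction to integer vectors.* Let $\mathcal N=\{x\in\mathbb Z^n:\|x\|^2\le16n\}$. Choose $u$ supported on $V$, with $\|u\|^2=16n$ and $|u^T\tilde Yu|=16n\|\tilde Y\|$. Rounding its entries toward zero gives a vector $x\in\mathcal N$ supported on $V$, with $\|u-x\|\le\sqrt n$. Since $|(u-x)^T\tilde Y(u+x)|\le8n\|\tilde Y\|$,

$$8n\|\tilde Y\|\le|x^T\tilde Yx|=|x^TYx|.$$

For $t\in\{1,2,4,\dots\}$ and any $z\in\mathcal N$, let $Z_t(z)$ be the sum of $Y_{ij}z_iz_j$ over the pairs $i<j$ such that

$$t\le\min(|z_i|,|z_j|)<2t\quad\text{and}\quad\max(|z_i|,|z_j|)\le\sqrt d\,\min(|z_i|,|z_j|).$$

Only $t\le4\sqrt n$ can contribute. A pair that appears in no $Z_t(x)$ satisfies $|x_ix_j|\le(x_i^2+x_j^2)/\sqrt d$. Moreover, $|Y_{ii}|\le1$, and $\sum_j|Y_{ij}|\le\Delta+d$ for $i\in V$. Hence

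$$8n\|\tilde Y\|\le16n\Big(1+\frac{2(\Delta+d)}{\sqrt d}\Big)+2\sum_t|Z_t(x)|.$$

Thus, it suffices to show that $\sum_t|Z_t(x)|\lesssim n\sqrt d$ for all $x\in\mathcal N$. This statement no longer involves $V$.

*Step 3: Chernoff's bound.* Put

$$\theta_t=\frac{\log(et)}{4t^2\sqrt d},\qquad h(s)=s\log\frac{en}s.$$

Note that $h(s)\ge\max\{s,\log(en)\}$ for $1\le s\le n$.

Fix $z\in\mathcal N$ with $s\ge1$ nonzero entries. Every pair in $Z_t(z)$ has $\theta_t|z_iz_j|\le\log(et)$. By (S.1) and the inequality $e^v-1-v\le v^2e^{|v|}$,

$$\log\mathbb E\,e^{\pm\theta_tZ_t(z)}\le\frac dn\cdot et\cdot\theta_t^2\|z\|^4\le256e\,\theta_t^2\,tdn.$$

Therefore, except with probability at most $2e^{-(r+9)h(s)}$,

$$|Z_t(z)|\le256e\,\theta_t\,tdn+(r+9)\frac{h(s)}{\theta_t}. \tag{S.2}$$

The absolute values of the nonzero entries of $z$ are positive integers with sum at most $16n$. The number of such vectors is thus at most

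$$\binom ns2^s\binom{16n}s\le32^se^{2h(s)}\le e^{6h(s)}.$$

There are at most $4n^2$ choices of $(t,s)$. Hence (S.2) holds for all $t$ and all nonzero $z\in\mathcal N$, except with probability at most $8n^2(en)^{-(r+3)}\le n^{-r}/2$.

*Step 4: Summation.* Given $x\in\mathcal N$, let $s_t=\#\{i:|x_i|\ge t\}$. If $s_t=0$, then $Z_t(x)=0$. Otherwise, zeroing the entries of $x$ of size less than $t$ leaves $Z_t(x)$ unchanged, so (S.2) bounds $|Z_t(x)|$ with $s=s_t$. Since $\log(ev)\le v$ for $v>0$,

$$h(s)=3s\log t+s\log\frac{en}{st^3}\le3s\log t+\frac n{t^3}.$$

Substituting this and the value of $\theta_t$ into (S.2) gives

$$|Z_t(x)|\lesssim\sqrt d\,\Big(n\,\frac{\log(et)}t+t^2s_t\Big).$$

Over dyadic $t$, the series $\sum_t\log(et)/t$ converges, and

$$\sum_tt^2s_t=\sum_i\sum_{t\le|x_i|}t^2\le\frac43\|x\|^2\le22n.$$

Thus $\sum_t|Z_t(x)|\lesssim n\sqrt d$, as required. ∎

### S2. Perturbation of the inverse matrix

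**Lemma 2.** *Let $G$ be a symmetric $n\times n$ matrix with nonnegative entries. Let $R$ be diagonal, with diagonal entries in $[\tau,\tau+\Delta]$, and suppose that $G\mathbf 1\le R\mathbf 1$ entrywise. Then $W=(I-\alpha R^{-1}G)^{-1}$ exists, and*

$$\|W-W_\tau\|\lesssim\frac1d\Big(\|G-P_\tau\|+\frac{\|(R-D_\tau)\mathbf 1\|}{\sqrt n}\Big).$$

*Proof.* The matrix $R^{-1}G$ is nonnegative with row sums at most one, so its spectral radius is at most one. It is similar to the symmetric matrix $N=R^{-1/2}GR^{-1/2}$, so $\|N\|\le1$. Hence

$$\|W\|=\|R^{-1/2}(I-\alpha N)^{-1}R^{1/2}\|\le\frac{\sqrt{1+\Delta/\tau}}{1-\alpha}\lesssim1.$$

The same bound holds for $W_\tau$. With $T=D_\tau^{-1}P_\tau$, we have

$$W-W_\tau=\alpha W(R^{-1}G-T)W_\tau=\alpha WR^{-1}\{(G-P_\tau)-(R-D_\tau)T\}W_\tau.$$

Here $\|R^{-1}\|\lesssim1/d$. The entries of $T$ are at most $(d+\tau)/(n\tau)\lesssim1/n$, so $\|(R-D_\tau)T\|_F\lesssim\|(R-D_\tau)\mathbf 1\|/\sqrt n$. ∎

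### S3. The k-means step

The *projection of a partition* is the orthogonal projection onto the vectors that are constant on each class. Its $i$th row is $\mathbf 1_S^T/|S|$, where $S$ is the class containing $i$.

**Lemma 3.** *Let $\Pi$ be the projection of a partition into at most $K$ classes, each of size at most $n_{\max}$. Let $H$ and $\hat H$ be symmetric, with $\Pi H=H$, $\|\hat H-H\|\le\eta$, and $\lambda_K(\hat H)\ge\mu>0$. Then k-means, applied to the $K$ leading eigenvectors of $\hat H$, misclassifies at most $16Kn_{\max}\eta^2/\mu^2$ nodes.*

*Proof.* Write $\hat HX=X\Lambda$, where $X^TX=I_K$ and $\Lambda$ is diagonal, with diagonal entries at least $\mu$. Then $(I-\Pi)X=(I-\Pi)(\hat H-H)X\Lambda^{-1}$, so

$$\|(I-\Pi)X\|_F^2\le\varepsilon:=K\eta^2/\mu^2.$$

The left side is the k-means objective of the true partition. Hence the projection $\hat\Pi$ of the k-means partition satisfies the same inequality. For $Q=\Pi$ and for $Q=\hat\Pi$,

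$$\|Q-XX^T\|_F^2=\mathrm{rank}(Q)+K-2\|QX\|_F^2\le2\|(I-Q)X\|_F^2\le2\varepsilon.$$

It follows that $\|\Pi-\hat\Pi\|_F^2\le8\varepsilon$.

Match a true class $S$ with an estimated class $\hat S$ if $|S\cap\hat S|>\frac12\max(|S|,|\hat S|)$. Each class has at most one match, so we can give matched classes the same label. If node $i$ is misclassified, its classes $S$ and $\hat S$ are not matched, and so $|S\triangle\hat S|\ge|\hat S|/2$. The $i$th row of $\Pi-\hat\Pi$ then has squared norm

$$\Big\|\frac{\mathbf 1_S}{|S|}-\frac{\mathbf 1_{\hat S}}{|\hat S|}\Big\|^2=\frac{|S\triangle\hat S|}{|S||\hat S|}\ge\frac1{2n_{\max}}.$$

There are at most $16n_{\max}\varepsilon$ such rows. ∎

### S4. Proof of Theorem 1

Let $H=M_\tau-I$ and $\hat H=\hat M_\tau-I$, and let $\Pi$ be the projection of the true partition. The matrix $T=D_\tau^{-1}P_\tau$ is constant on blocks. So are $W_\tau-I=\sum_{k\ge1}\alpha^kT^k$ and $H$. Thus $\Pi H=H$, and $H$ has at most $K$ nonzero eigenvalues. Because $n>2K$, it follows that $\lambda_{K+1}(H)=0$ and $\lambda_K(H)=\delta$.

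Work on the event of Lemma 1, and apply Lemma 2 with $G=A_\tau$ and $R=\hat D_\tau$. Here $G-P_\tau=\tilde A-P$ and $(R-D_\tau)\mathbf 1=(\tilde A-P)\mathbf 1$. Therefore

$$\eta:=\|\hat H-H\|\le\|\hat W_\tau-W_\tau\|\lesssim\frac{\|\tilde A-P\|}d\lesssim\frac1{\sqrt d}.$$

If $\eta\le\delta/2$, Weyl's inequality gives $\lambda_K(\hat H)\ge\delta/2$, and Lemma 3 yields

$$L(\hat\Theta_\tau,\Theta)\le128\,\frac{Kn_{\max}}n\cdot\frac{\eta^2}{\delta^2}.$$

If $\eta>\delta/2$, this inequality is trivial, since $L\le2$ and $Kn_{\max}\ge n$. This proves (3.1).

Inequality (3.2) follows at once when $d\ge2$, and it is trivial when $K=1$. Suppose that $d<2$ and $K\ge2$. Lemma 2, with $G=(\tau/n)\mathbf 1\mathbf 1^T$ and $R=\tau I$, gives

$$\Big\|H-\frac{\alpha}{(1-\alpha)n}\mathbf 1\mathbf 1^T\Big\|\lesssim\|P\|\le d-1.$$

The subtracted matrix has rank one, so $\delta=\lambda_K(H)\lesssim d-1$ by Weyl's inequality. Hence $\delta^2d\lesssim d-1\le2\log d$, and (3.2) follows from $L\le2$. ∎

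### S5. Proofs of Corollary 1 and Remarks 2 and 3

*Proof of Corollary 1.* Here $d=a+1$ and $D_\tau=(\bar d+\tau)I$, where $\bar d=\{a+(K-1)b\}/K\le d$. Thus $T$ is symmetric. Its nonzero eigenvalues are $1$ and $\rho=(a-b)/\{K(\bar d+\tau)\}$, the latter with multiplicity $K-1$. Hence $\delta=\alpha\rho/(1-\alpha\rho)\gtrsim(a-b)/(Kd)$. Apply (3.1) with $Kn_{\max}=n$. ∎

For the two remarks, it suffices to prove (3.1), because the deduction of (3.2) is unchanged.

*Proof of Remark 2.* Since $\delta\le\|H\|\lesssim1$, we have $|V^c|/n\lesssim1/(\delta^2d)$. We may therefore count every deleted node as an error, and assume that $|V|\ge n/2$.

Take $R=\hat D_\tau$ as before, and let $G=\tilde A+(\tau/|V|)\mathbf 1_V\mathbf 1_V^T$. Then $G\mathbf 1\le R\mathbf 1$ and $\|G-A_\tau\|_F^2=2\tau^2|V^c|/n\lesssim d$. By Lemma 2, the matrix $\hat H=(W+W^T)/2-I$ again satisfies $\eta=\|\hat H-H\|\lesssim d^{-1/2}$.

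This $\hat H$ vanishes outside $V\times V$. On $V\times V$, it equals the regularized SLIM of the remaining network minus the identity. If $\eta\le\delta/2$, this block has $K$ eigenvalues that are at least $\delta/2$, and Lemma 3 applies to the $V\times V$ blocks of $\hat H$ and $H$. The case $\eta>\delta/2$ is trivial, as before. ∎

*Proof of Remark 3.* Zeroing the diagonal of $\hat M_\tau$ gives $\hat H$ with its diagonal removed. This matrix is within $2\eta+\max_i|H_{ii}|$ of $H$. Because $T$ is stochastic, each entry of $T^k$, for $k\ge1$, is a weighted average of entries of $T$. Hence $|H_{ii}|\lesssim1/n\lesssim d^{-1/2}$, and the argument of Section S4 applies. ∎
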